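\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.2in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Reg}{\mathrm{R}^T_{SSA}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title[Regret in random utility models]
{Regret in Random Utility Models Via\\ Own-Payoff Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of Melo's regret bound for the Social Surplus
Algorithm, with the same constants and for arbitrarily correlated preference
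shocks. Earlier proofs analyze the Hessian of the social surplus function as a
matrix. We replace that analysis with one comparison: moving every payoff by at
most $h$ cannot help an alternative more than raising its own payoff by $2h$, or
hurt it more than lowering its own payoff by $2h$. The argument needs no convex
duality, matrix norms, or facts about the off-diagonal entries of the Hessian.
It also shortens the proof of the regret bound for Generalized Extreme Value
models.
\end{abstract}

\maketitle

\section{Introduction}\label{s1}

In an additive random utility model (RUM), a decision maker (DM) ranks finitely
many alternatives by a systematic payoff plus a random shock, and takes the
best. The expected value of the winning alternative is called the social
surplus, and its gradient lists the choice probabilities (McFadden
\cite{McF81}). Melo \cite{Melo21} turns this static model into a learning rule,
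the Social Surplus Algorithm (SSA), by using accumulated past payoffs as the
systematic part. His main result, \cite[Thm.~1]{Melo21}, says that a bound on
the trace of the Hessian of the social surplus keeps regret of order $\sqrt T$
over $T$ periods.
\smallskip

The one real difficulty in this result is a mismatch. The trace records only how
each choice probability responds to its \emph{own} payoff, whereas the
environment moves all payoffs at once. The shortest earlier argument that we
know, due to Abernethy, Lee, Sinha, and Tewari \cite{ALST}, closes the gap by
studying the cross effects. It bounds a quadratic form by the absolute sum of
the entries of the Hessian, finds the sign of each entry, shows that the entries
add up to zero, and deduces that the absolute sum is twice the trace.
\smallskip

We make two contributions. First, we show that this matrix analysis can be
skipped. An alternative wins according to its leads over its rivals, and its own
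payoff moves all of these leads together. Any change in payoffs is therefore
bracketed by two changes in the own payoff alone. This comparison is familiar in
differential privacy \cite{DR,MS}. Our observation is that, applied to a small
step, it gives Melo's theorem with its exact constant. The rest is the usual
telescoping sum.
\smallskip

Second, we apply the same comparison to Generalized Extreme Value (GEV) models.
There it replaces the smoothness theorem of M\"uller, Nesterov, and Shikhman
\cite{MNS}, on which \cite{Melo21} relies, with a few lines.
\smallskip

We state the main theorem in \S\ref{s2} and its GEV counterpart in \S\ref{s3}.
In \S\ref{s4} we recall why both apply to Follow the Regularized Leader (FTRL).
Earlier work is discussed in \S\ref{s5}, and \S\ref{s6} closes. Appendix
\ref{Proofs} contains the proofs. The main theorem needs only \S\ref{A1} and
\S\ref{A2}.
\smallskip

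\noindent\textbf{Notation.} We write $\be_i$ for the $i$th coordinate vector,
$\mathbf 1$ for the vector of ones, and $\Delta_N$ for the probability simplex
in $\RR^N$. The derivative along a vector $\bu$ is
$\partial_{\bu}f(\bt)=\frac{d}{ds}f(\bt+s\bu)|_{s=0}$, and
$\partial_i=\partial_{\be_i}$. Exponentials of vectors are taken coordinatewise.

\section{The online problem and the Social Surplus Algorithm}\label{s2}

The alternatives form the set $A=\{1,\dots,N\}$, with $N\ge2$. In period
$t=1,\dots,T$ the DM picks $\bx_t\in\Delta_N$. She then sees a payoff vector
$\bu_t$ and earns $\langle\bu_t,\bx_t\rangle$. The only restriction on payoffs
is $\|\bu_t\|_\infty\le u_{\max}$, where $u_{\max}>0$. Our bounds hold sequence
by sequence, so the environment may be random or adaptive. Put $\bt_0=\mathbf0$
and $\bt_t=\bt_{t-1}+\bu_t$.

\begin{definition}
The \emph{regret} of the choices $\bx_1,\dots,\bx_T$ is
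\[
\mathrm R^T=\max_{i\in A}\bt_{iT}-\sum_{t=1}^T\langle\bu_t,\bx_t\rangle .
\]
A rule is \emph{Hannan consistent} \cite{Hannan} if it guarantees
$\mathrm R^T\le o(T)$.
\end{definition}

\subsection{The algorithm}
The shocks are as in \cite{Melo21}. Their coordinates may be dependent.

\begin{assumption}\label{As1}
The random vector $\epsilon=(\epsilon_1,\dots,\epsilon_N)$ has mean zero, a
Lebesgue density, and full support. Its law does not depend on time or on
payoffs.
\end{assumption}

For a parameter $\eta>0$, define the social surplus and the expected largest
shock by
\[
\varphi(\bt)=\EE\max_{i\in A}\{\bt_i+\eta\epsilon_i\},
\qquad \kappa=\EE\max_{i\in A}\epsilon_i>0 .
\]
Thus $\varphi(\mathbf0)=\eta\kappa$.\footnote{In the regret bounds of
\cite{Melo21}, the symbol $\varphi(\mathbf 0)$ refers to the surplus at
$\eta=1$. It is our $\kappa$.} The SSA is the rule
\[
\bx_t=\nabla\varphi(\bt_{t-1}),\qquad t=1,\dots,T.
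\]
The maximum is Lipschitz and ties have probability zero, so dominated
convergence allows us to differentiate under the expectation. This gives the
Williams--Daly--Zachary formula
\begin{equation}\label{WDZ}
p_i(\bt)\triangleq\partial_i\varphi(\bt)
=\PP\big(\eta(\epsilon_j-\epsilon_i)\le\bt_i-\bt_j\ \text{ for all }j\ne i\big).
\end{equation}

Let $\Gamma$ be the union of the segments $[\bt_{t-1},\bt_t]$, $t=1,\dots,T$.

\begin{assumption}\label{As2}
There is $L>0$ such that, at each $\bt\in\Gamma$, the function $\varphi$ is
twice differentiable and
\[
2\operatorname{Tr}\nabla^2\varphi(\bt)=2\sum_{i\in A}\partial_ip_i(\bt)\le L/\eta .
\]
\end{assumption}

This is Assumption 2 of \cite{Melo21}. It is written there with the argument
$\bt_t$, and is applied in the proof at points between consecutive cumulative
payoff vectors. Example \ref{Ex} below shows that these intermediate points must
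be included. If the inequality holds on all of $\RR^N$ for one $\eta$, then by
rescaling it holds for every $\eta$ with the same $L$.

\subsection{The comparison and the regret bound}
We call the differences $\bt_i-\bt_j$, $j\neq i$, the \emph{leads} of
alternative $i$. Formula \eqref{WDZ} displays $p_i$ as a nondecreasing function
of them.

\begin{lemma}\label{Lem}
Let $q:\RR^N\to\RR$ be a nondecreasing function of the leads of $i$. Wherever
$q$ is differentiable,
\[
|\partial_{\bu}q|\le2\|\bu\|_\infty\,\partial_iq\qquad\text{for all }\bu\in\RR^N .
\]
\end{lemma}

With this lemma we obtain Melo's theorem directly.

\begin{theorem}[{\cite[Thm.~1]{Melo21}}]\label{Main}
Under Assumptions \ref{As1} and \ref{As2},
\begin{equation}\label{Bound}
\Reg\le\eta\kappa+\frac{L}{2\eta}Tu_{\max}^2 .
\end{equation}
For $\eta=u_{\max}\sqrt{LT/(2\kappa)}$, this reads
$\Reg\le u_{\max}\sqrt{2\kappa LT}$.
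\end{theorem}

Two comments follow. First, the lemma explains the factor $2$ in Assumption
\ref{As2}: in one period an alternative can gain $u_{\max}$ while its rivals
lose $u_{\max}$. Second, the comparison loses nothing in the worst case, as the
next example shows.

\begin{example}\label{Ex}
Let $N=2$, $\eta=u_{\max}=1$, and $\bu_t=(-1)^{t+1}(1,-1)$, with $T$ even. Let
$\epsilon_1$ be standard normal. Independently, let $\epsilon_2-\epsilon_1$ have
a continuous even density $g$ with finite first moment and full support. By
\eqref{WDZ}, $2\operatorname{Tr}\nabla^2\varphi=4g(d)$, where $d$ is the lead of
alternative $1$. This lead alternates between $0$ and $2$. Each pair of periods
pays the DM $-2\int_0^2g$, and $\bt_T=\mathbf0$, so
\[
\Reg=T\int_0^2g(z)\,dz .
\]
If $g$ equals its maximum $L/4$ throughout $[0,2]$, the regret is $LT/2$. Hence
the coefficient of $T$ in \eqref{Bound} cannot be lowered. If instead
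$g(0)=g(2)=0$, the trace vanishes at every $\bt_t$, yet regret grows linearly.
Hence a trace bound at these points alone would not imply \eqref{Bound}.
\end{example}

\section{The comparison in GEV models}\label{s3}

Let $G:\RR^N_+\to\RR_+$ be a GEV generator (McFadden \cite{McF78}), positive and
twice differentiable on the open orthant. Subscripts on $G$ denote partial
derivatives. Of the defining properties of a generator, our estimate uses three:
$G$ is homogeneous of degree one, $G_i\ge0$, and $G_{ij}\le0$ for $i\ne j$.
\smallskip

We adopt the usual normalization $G(\be_i)=1$ and center the shocks. That is,
$\epsilon+\gamma\mathbf1$ has distribution function
$\mathbf z\mapsto\exp(-G(e^{-\mathbf z}))$, where $\gamma$ is Euler's constant.
By homogeneity, $\max_i\{\bt_i/\eta+\epsilon_i+\gamma\}$ is then a Gumbel
variable with unit scale and location $\log G(e^{\bt/\eta})$. Taking its mean
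gives McFadden's formula
\begin{equation}\label{GEV}
\varphi(\bt)=\eta\log G(e^{\bt/\eta}),\qquad\kappa=\log G(\mathbf1).
\end{equation}

\begin{theorem}[{\cite[\S3]{Melo21}}]\label{ThmGEV}
Let these shocks satisfy Assumption \ref{As1}. Suppose that, for some $M\ge0$,
\[
\sum_{i\in A}\by_i^2G_{ii}(\by)\le M\,G(\by)
\qquad\text{whenever }\by=e^{\bt/\eta},\ \bt\in\Gamma .
\]
Then both conclusions of Theorem \ref{Main} hold with $L=2M+1$ and
$\kappa=\log G(\mathbf1)$.
\end{theorem}

The proof applies Lemma \ref{Lem} to $G_i$ in place of $p_i$. For the
multinomial logit model, $G(\by)=\sum_i\by_i$ and $M=0$, and we recover the
classical bound $u_{\max}\sqrt{2T\log N}$.

\section{The SSA and the FTRL algorithm}\label{s4}

Let $\mathcal R(\bx)=\sup_{\bt}\{\langle\bt,\bx\rangle-\varphi(\bt)\}$. In
period $t$, FTRL with this regularizer maximizes
$\langle\bt_{t-1},\bx\rangle-\mathcal R(\bx)$ over $\Delta_N$. The following
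fact is standard \cite{HS,ALST,Melo21}. It plays no part in the proofs of our
two theorems.

\begin{proposition}\label{FTRL}
Under Assumption \ref{As1}, for every $\bt$ the unique maximizer of
$\langle\bt,\bx\rangle-\mathcal R(\bx)$ over $\Delta_N$ is $\nabla\varphi(\bt)$.
\end{proposition}

The two algorithms therefore make the same choices, and Theorems \ref{Main} and
\ref{ThmGEV} also bound the regret of FTRL.

\section{Related literature}\label{s5}

Perturbing cumulative payoffs goes back to Hannan \cite{Hannan} and was revived
by Kalai and Vempala \cite{KV}. Bounding regret by telescoping a potential is
also standard (Cesa-Bianchi and Lugosi \cite{CL}). We use it in the form given
by Abernethy et al.\ \cite{ALST} and claim no novelty for that step.
\smallskip

The closest earlier proof is the one for the experts problem in
\cite[\S4.1]{ALST}, outlined in \S\ref{s1}. It is written for Gaussian shocks.
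M\"uller et al.\ \cite[Lemmas 3 and 5]{MNS} give the matrix argument for general
RUMs, and Melo \cite{Melo21} combines it with Bregman divergences and the
conjugate of $\varphi$. Our proof differs in three respects. First, it uses
monotonicity in the leads before differentiating. One inclusion of events then
does the work of the entrywise bound, the sign pattern, the zero-sum identity,
and their recombination. Second, it treats each alternative separately. It never
uses that the probabilities sum to one or that $\varphi$ is convex, and it does
not even need the cross derivatives to exist (see \S\ref{s6}). Third, in the GEV
case it avoids splitting the Hessian and computing an operator norm over the
vertices of the cube, as is done in \cite[Lemma 4, Cor.~2, Thm.~3]{MNS}.
\smallskip

The comparison itself is borrowed. Offsetting a change in all scores by a shift
in the winner's score is the privacy argument for Report Noisy Max (Dwork and
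Roth \cite[\S3.3]{DR}). McKenna and Sheldon \cite{MS} use it for monotone,
shift-invariant selection rules. One-coordinate shifts also appear in regret
analyses with independent exponential noise \cite{KV,SN}. Abernethy et al.\
\cite[Prop.~3.5]{AJLMT} connect privacy with regret and control each choice
probability by a diagonal entry of the Hessian, but they do so through the sign
pattern of the full matrix.
\smallskip

Among more recent papers, the revised version \cite{Melo25} of Melo's article
keeps the duality argument. Melo and M\"uller \cite{MM} obtain a related bound
by citing the smoothness theorem of \cite{MNS}. Negrea, Terenin, and Farina
\cite{NTF} treat correlated Gaussian shocks on structured action sets through
quadratic forms in the Hessian. The preprint \cite{Lip} proves Lipschitz
continuity of choice probabilities under a different hypothesis, namely bounded
densities of pairwise shock differences.

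\section{Final Remarks}\label{s6}

Assumption \ref{As2} restricts only own-payoff effects, and the proof can be run
with only those effects defined. Suppose merely that the derivatives
$\partial_ip_i$ exist on $\Gamma$ and satisfy $2\sum_i\partial_ip_i\le L/\eta$.
The function $f$ in \S\ref{A2} has a continuous derivative, by \eqref{WDZ} and
the absence of ties. The comparison \eqref{Sandwich} bounds the upper right Dini
derivative of $f'$ by $Lu_{\max}^2/\eta$ at every point of $[0,1)$. Hence
$f'(s)\le f'(0)+sLu_{\max}^2/\eta$, and integration gives \eqref{Step}. So
Theorem \ref{Main} holds without assuming that $\varphi$ has a Hessian.

\begin{thebibliography}{99}

\bibitem{AJLMT} J.~Abernethy, Y.~H.~Jung, C.~Lee, A.~McMillan, and A.~Tewari.
Online learning via the differential privacy lens. \emph{NeurIPS}, 2019.
arXiv:1711.10019.

\bibitem{ALST} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear
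optimization via smoothing. \emph{COLT}, PMLR 35:807--823, 2014.
arXiv:1405.6076.

\bibitem{CL} N.~Cesa-Bianchi and G.~Lugosi. Potential-based algorithms in
on-line prediction and game theory. \emph{Machine Learning}, 51:239--261, 2003.

\bibitem{DR} C.~Dwork and A.~Roth. The algorithmic foundations of differential
privacy. \emph{Foundations and Trends in Theoretical Computer Science},
9:211--407, 2014.

\bibitem{Hannan} J.~Hannan. Approximation to Bayes risk in repeated play. In
\emph{Contributions to the Theory of Games III}, 97--139. Princeton University
Press, 1957.

\bibitem{HS} J.~Hofbauer and W.~H.~Sandholm. On the global convergence of
stochastic fictitious play. \emph{Econometrica}, 70:2265--2294, 2002.

\bibitem{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision
problems. \emph{Journal of Computer and System Sciences}, 71:291--307, 2005.

\bibitem{Lip} \emph{Locally Lipschitz demand and inverse demand in additive
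random utility models}. Preprint, arXiv:2612.24629.

\bibitem{McF78} D.~McFadden. Modelling the choice of residential location. In
\emph{Spatial Interaction Theory and Planning Models}, 75--96. North-Holland,
1978.

\bibitem{McF81} D.~McFadden. Econometric models of probabilistic choice. In
\emph{Structural Analysis of Discrete Data with Econometric Applications},
Chapter 5. MIT Press, 1981.

\bibitem{MS} R.~McKenna and D.~Sheldon. Permute-and-flip: a new mechanism for
differentially private selection. \emph{NeurIPS}, 2020.

\bibitem{Melo21} E.~Melo. Learning in random utility models via online decision
problems. arXiv:2112.10993, 2021.

\bibitem{Melo25} E.~Melo. Learning in random utility models via online decision
problems. Revised version, arXiv:2506.16030, 2025.

\bibitem{MM} E.~Melo and D.~M\"uller. Beyond softmax: a new perspective on
gradient bandits. arXiv:2510.03979, 2025.

\bibitem{MNS} D.~M\"uller, Yu.~Nesterov, and V.~Shikhman. Discrete choice
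prox-functions on the simplex. \emph{Mathematics of Operations Research}, 2022.
Numbering follows arXiv:1909.05591.

\bibitem{NTF} J.~Negrea, A.~Terenin, and G.~Farina. Anisotropic Gaussian
follow-the-perturbed-leader for structured online learning. Preprint,
arXiv:2612.49037.

\bibitem{SN} A.~S.~Suggala and P.~Netrapalli. Online non-convex learning:
following the perturbed leader is optimal. \emph{ALT}, 2020. arXiv:1903.08110.

\end{thebibliography}

\appendix
\section{Proofs}\label{Proofs}

\subsection{Proof of Lemma \ref{Lem}}\label{A1}
Let $b=\|\bu\|_\infty$ and $h>0$. Adding $h\bu$ to $\bt$ moves each lead of $i$
by at most $2bh$, while adding $\pm2bh\,\be_i$ moves each by exactly $\pm2bh$.
Hence
\begin{equation}\label{Sandwich}
q(\bt-2bh\,\be_i)\le q(\bt+h\bu)\le q(\bt+2bh\,\be_i).
\end{equation}
Subtract $q(\bt)$, divide by $h$, and let $h\downarrow0$. \qed

\subsection{Proof of Theorem \ref{Main}}\label{A2}
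Fix $t$, write $\bu=\bu_t$, and let $f(s)=\varphi(\bt_{t-1}+s\bu)$ for
$s\in[0,1]$. By \eqref{WDZ}, Lemma \ref{Lem} applies to each $p_i$. Evaluating
at $\bt_{t-1}+s\bu\in\Gamma$, we get
\[
f''(s)=\sum_{i\in A}\bu_i\,\partial_{\bu}p_i
\le2\|\bu\|_\infty^2\sum_{i\in A}\partial_ip_i\le\frac L\eta\,u_{\max}^2 .
\]
Since $f'(0)=\langle\bu_t,\bx_t\rangle$, Taylor's theorem gives
\begin{equation}\label{Step}
\varphi(\bt_t)-\varphi(\bt_{t-1})
\le\langle\bu_t,\bx_t\rangle+\frac{L}{2\eta}u_{\max}^2 .
\end{equation}
Sum over $t$ and use $\varphi(\mathbf0)=\eta\kappa$. For every $i\in A$,
\[
\bt_{iT}=\EE(\bt_{iT}+\eta\epsilon_i)\le\varphi(\bt_T)
\le\eta\kappa+\sum_{t=1}^T\langle\bu_t,\bx_t\rangle+\frac{L}{2\eta}Tu_{\max}^2 .
\]
This is \eqref{Bound}. Substituting the stated $\eta$ gives the second bound.
\qed

\subsection{Proof of Theorem \ref{ThmGEV}}
Write $\by=e^{\bt/\eta}$, $V(\bt)=G(\by)$, and $q_i(\bt)=G_i(\by)$. The function
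$G_i$ is homogeneous of degree zero and nonincreasing in $\by_j$ for $j\ne i$.
So $q_i(\bt)=G_i(\by/\by_i)$ is a nondecreasing function of the leads of $i$.
With $\bu=\bu_t$ and $b=\|\bu\|_\infty$, Lemma \ref{Lem} gives
$\eta|\partial_{\bu}q_i|\le2b\,\by_iG_{ii}(\by)$.

Differentiate $\eta\,\partial_{\bu}V=\sum_i\bu_i\by_iq_i$ along $\bu$, and use
$q_i\ge0$ and Euler's identity $\sum_i\by_iq_i=V$. On $\Gamma$,
\[
\eta^2\partial_{\bu}^2V
=\sum_i\bu_i^2\by_iq_i+\eta\sum_i\bu_i\by_i\,\partial_{\bu}q_i
\le b^2V+2b^2\sum_i\by_i^2G_{ii}(\by)\le(2M+1)b^2V .
\]
By \eqref{GEV}, $\varphi=\eta\log V$, so
$\partial_{\bu}^2\varphi\le\eta\,\partial_{\bu}^2V/V\le(2M+1)u_{\max}^2/\eta$.
This is the bound on $f''$ in \S\ref{A2} with $L=2M+1$, and the rest of that
proof is unchanged. \qed

\subsection{Proof of Proposition \ref{FTRL}}
By the definition of $\mathcal R$, we have
$\langle\bt,\bx\rangle-\mathcal R(\bx)\le\varphi(\bt)$ for every $\bx$. Equality
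holds exactly when $\bt$ maximizes the concave differentiable function
$\langle\cdot,\bx\rangle-\varphi$, that is, when $\bx=\nabla\varphi(\bt)$. This
vector lies in $\Delta_N$ by \eqref{WDZ}. \qed

\end{document}
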